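# The Number of Hinges in Exact Minimax Formulas for Risk-aware Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Abstract— **Risk-aware Q-learning needs the risk measure to be the saddle value of an expected convex-concave loss, with finitely many auxiliary variables and no dependence on the unknown transition law. We ask when such a loss can be exact if each state-action pair has at most $k\ge2$ successors. We consider losses made of $N$ positively weighted hinges and a remainder with no convex kink in the outcome, a form that includes the examples of Huang and Haskell. For every spectral risk measure with a nonconstant $C^3$ spectrum, an exact loss of this form exists, and the least possible $N$ lies between $2^{k-2}$ and $2^{k+1}-4$. The lower bound allows any number of auxiliary variables. It also shows that a mixture of $n$ CVaRs needs $n$ hinges as soon as $k\ge 2+\log_2 n$. The construction uses $2^{O(k)}$ variables, and it extends to convex risk measures generated by uniformly $C^3$ spectra.**

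## I. Introduction

A controller that learns from observed transitions has to fix its update rule before it knows the transition law. If the controller is risk-aware, a single rule must therefore evaluate the chosen risk measure correctly under every law that it may meet. The risk-aware Q-learning (RaQL) algorithm of Huang and Haskell [1], [2] is designed for risk measures given by a finite-dimensional minimax formula. Its reach depends on which risk measures have such a formula, and on how large the formula has to be.

In this paper, we study both questions in the finite-state setting of [1]. With at most $k$ successors, the formula only has to be correct on laws with at most $k$ atoms. We show that this brings every sufficiently smooth spectral risk measure into the framework, with no discretization error. We also determine, within a factor of eight, how many hinge terms an exact formula needs. The answer is of order $2^k$, although a law with $k$ atoms has only $2k-1$ parameters.

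The basic hinge formula is the one for conditional value-at-risk (CVaR) in [3]. Spectral risk measures [4] are mixtures of CVaRs, and law-invariant coherent and convex risk measures are represented by suprema of such mixtures [5], [6]. In [7], the resulting minimax problem is finite-dimensional when there are finitely many levels, and is posed over functions otherwise. In [8], finite representations are obtained on finite probability spaces. Their levels depend on the probabilities, which a model-free learner does not know. Elicitation theory studies the related problem without dual variables. It gives upper bounds for finite CVaR mixtures [9], dimension lower bounds [10], [11], and a characterization of coherent Bayes risk measures [12]. The lower bounds in [10], [11] count linear constraints on the law. Ours instead uses the interchangeability of saddle points along a tree of nested perturbations.

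Dynamic programming with nested risk measures is developed in [13]. In [14], a simulation-based method is given for risk measures built from finitely many quantiles. In [15], a general spectral objective leads to an optimization over functions, which is then approximated on a grid. To our knowledge, no exact finite-dimensional formula that works for all laws with $k\ge3$ atoms was known for a nonconstant smooth spectrum.

Our construction fills the region under a Lorenz curve with triangles. This idea goes back to Archimedes and appears in [16], [17]. The usual rule splits an arc at the point farthest from its chord, which can jump when the law changes slightly, so we introduce a different rule. The final passage to a game is in the spirit of minimax representations of Lipschitz maps [18].

## II. Preliminaries

### A. Risk measure

Random variables are costs with values in $[0,1]$, and we identify them with their laws. Let $\mathcal P_k$ be the set of laws with at most $k$ atoms, where $k\ge2$. Let $q_\mu$ be the nonincreasing quantile function of $\mu$, and put

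$$L_\mu(t)=\int_0^t q_\mu(u)\,du,\qquad m(\mu)=L_\mu(1).$$

Thus $m$ is the mean, and $L_\mu(t)/t$ is CVaR with tail probability $t$. By [3],

$$L_\mu(t)=\min_{\eta\in[0,1]}\{t\eta+\mathbb E_\mu(X-\eta)_+\}.\tag{1}$$

For $\mu\in\mathcal P_k$, the function $L_\mu$ is concave and piecewise linear, with at most $k-1$ kinks. Each atom $x$ is the slope of $L_\mu$ on a maximal open interval, which we call the *level interval* of $x$.

The lift zonoid [19] of $\mu$ is the centrally symmetric convex set

$$K_\mu=\{(t,h):\ 0\le t\le1,\ \ m(\mu)-L_\mu(1-t)\le h\le L_\mu(t)\}.$$

For planar vectors write $(\alpha,\beta)\wedge(t,h)=\alpha h-\beta t$. Then

$$\mathbb E_\mu(\alpha X-\beta)_+=\max_{U\in K_\mu}\,(\alpha,\beta)\wedge U.\tag{2}$$

For $\alpha\ge0$, this follows by integrating $\alpha q_\mu-\beta$ over the set where it is positive. The case $\alpha<0$ follows by symmetry.

A *spectrum* is a nonincreasing probability density $\sigma$ on $(0,1)$. It defines the spectral risk measure $\rho_\sigma(\mu)=\int_0^1\sigma q_\mu$. Let $n(\sigma)\le\infty$ be the number of points of $(0,1)$ in the support of the measure $-d\sigma$. This number is finite exactly when $\rho_\sigma$ is a mixture of the mean and $n(\sigma)$ CVaRs. It is infinite for every continuous nonconstant spectrum. We also consider the convex risk measures

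$$\rho(\mu)=\sup_{\sigma\in\Sigma}\{\rho_\sigma(\mu)-\pi(\sigma)\},\qquad \inf_{\sigma\in\Sigma}\pi(\sigma)=0,\tag{3}$$

where $\Sigma$ is a set of spectra and $\pi$ is a real-valued penalty.

Let $\mathcal Z\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ be nonempty, compact and convex. A *loss* is a continuous function $G:\mathcal Z\times\mathcal Y\times[0,1]\to\mathbb R$ that is convex in $z$ and concave in $y$. As in [1], it defines

$$\rho_G(\mu)=\min_{z\in\mathcal Z}\max_{y\in\mathcal Y}\mathbb E_\mu G(z,y,X).$$

A saddle point exists by the minimax theorem. We call $G$ *$k$-exact* for $\rho$ if $\rho_G=\rho$ on $\mathcal P_k$.

### B. Risk-aware MDPs

Consider a finite Markov decision process (MDP) with transition law $P$, discount factor $\gamma\in(0,1)$ and costs $c(s,a)\in[0,1-\gamma]$. Its optimal $Q$-values lie in $[0,1]$ and solve

$$Q(s,a)=c(s,a)+\gamma\,\rho\Big(\min_{b}Q(S,b)\Big),\qquad S\sim P(\cdot|s,a).\tag{4}$$

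RaQL targets this equation with $\rho_G$ in place of $\rho$. If $G$ is $k$-exact, the two equations coincide on every MDP with at most $k$ successors per state-action pair.

Exactness is also needed to get the policy right. Suppose that $\rho_G$ is correct on constants but wrong at some $\mu\in\mathcal P_k$ with atoms in $(0,1)$. Represent each atom $x$ by an absorbing state with cost $(1-\gamma)x$. At an initial state, offer a choice between the lottery $\mu$ and a sure value in $(0,1)$ strictly between $\rho(\mu)$ and $\rho_G(\mu)$. In this MDP, which has at most $k+2$ states, $\rho_G$ selects a strictly suboptimal action.

## III. A Lower Bound on the Number of Hinges

We first specify the losses to which the lower bound applies.

*Assumption 1:* The loss has the form

$$G(z,y,x)=G_0(z,y,x)+\sum_{j=1}^N\lambda_j(y)\big(\alpha_j(z)x-\beta_j(z)\big)_+ ,$$

where the following hold.

(i) (Hinges) The functions $\alpha_j,\beta_j$ are affine, and each $\lambda_j$ is nonnegative, continuous and concave.

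(ii) (No other convex kinks) The function $G_0$ is a loss. For each $x\in(0,1)$, uniformly in $(z,y)$,

$$G_0(z,y,x+\varepsilon)+G_0(z,y,x-\varepsilon)-2G_0(z,y,x)\le o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$

Condition (ii) holds if $\partial_xG_0$ is jointly continuous, if $G_0$ is concave in $x$, or if $G_0$ is a sum of such functions. In particular, subtracted hinges belong to $G_0$ and are not counted in $N$. The dimensions $p$ and $q$ are unrestricted.

Among the examples of [1], an optimized certainty equivalent with differentiable utility has $N=0$. CVaR and absolute semi-deviation have $N=1$. A functionally coherent risk measure has one hinge for each level.

**Theorem 1:** (Lower bound) Let $\sigma$ be any spectrum. If $G$ satisfies Assumption 1 and is $k$-exact for $\rho_\sigma$, then

$$N\ge\min\{n(\sigma),\,2^{k-2}\}.$$

*Proof:* Write $\rho=\rho_\sigma$ and $w_j=(\alpha_j,\beta_j)$. All laws in this proof have their atoms in $(0,1)$. By (2), $\mathbb E_\mu G(z,y,X)$ is the maximum over $U=(U_1,\dots,U_N)\in K_\mu^N$ of

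$$\Gamma_\mu(z,y,U)=\mathbb E_\mu G_0(z,y,X)+\sum_j\lambda_j(y)\,w_j(z)\wedge U_j .$$

For $\mu\in\mathcal P_k$, call $z$ *optimal* if $\Gamma_\mu(z,\cdot,\cdot)\le\rho(\mu)$ on $\mathcal Y\times K_\mu^N$. Call $(y,U)\in\mathcal Y\times K_\mu^N$ *optimal* if $\Gamma_\mu(\cdot,y,U)\ge\rho(\mu)$ on $\mathcal Z$. Both exist: take a saddle point $(z,y)$ of $\mathbb E_\mu G$, and obtain $U$ from the minimax theorem for $\Gamma_\mu(\cdot,y,\cdot)$.

An *equilibrium* consists of any optimal $z$ together with any optimal $(y,U)$. We use two facts.

(E1) At an equilibrium with $\lambda_j(y)>0$, the point $U_j$ maximizes $w_j(z)\wedge\cdot$ over $K_\mu$. This holds because $\rho(\mu)\le\Gamma_\mu(z,y,U)\le\mathbb E_\mu G(z,y,X)\le\rho(\mu)$.

(E2) If laws in $\mathcal P_k$ converge to $\mu$, uniformly in their quantile functions, then limits of their optimal strategies are optimal for $\mu$. This holds because $\rho$ converges, and $\mathbb EG$, $\mathbb EG_0$ and $L$ converge uniformly.

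Let $M=\min\{n(\sigma),2^{k-2}\}$, which we may assume is positive. Cut $(0,1)$ into $M$ consecutive open intervals, each containing a support point of $-d\sigma$, and call them *leaves*. For a leaf $I=(u,v)$, define

$$\Lambda_I(t)=(\min\{t-u,\,v-t\})_+,\qquad \kappa_I=\int_u^{(u+v)/2}\sigma-\int_{(u+v)/2}^v\sigma>0 .$$

With $t_j$ denoting the first coordinate of $U_j$, put

$$\psi_{j,I}(z,y,U)=\lambda_j(y)\big\{(\alpha_j(z))_+\Lambda_I(t_j)+(-\alpha_j(z))_+\Lambda_I(1-t_j)\big\}.$$

We say that hinge $j$ *serves* $I$ at $\mu$ if $\psi_{j,I}\ge\kappa_I/(N+1)$ at some equilibrium of $\mu$. By compactness and (E2), this property passes to limits of laws.

**Step 1:** *If $\mu$ has at most $k-1$ atoms and the leaf $I$ is the level interval of an atom $x$, then some hinge serves $I$ at $\mu$.*

Split $x$ into equal masses at $x\pm\varepsilon$, and call the result $\nu\in\mathcal P_k$. For small $\varepsilon$,

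$$L_\nu=L_\mu+\varepsilon\Lambda_I,\qquad \rho(\nu)=\rho(\mu)+\varepsilon\kappa_I .$$

Fix $z$ optimal for $\mu$, and let $(y^\varepsilon,U^\varepsilon)$ be optimal for $\nu$. Move each $U_j^\varepsilon$ vertically to the nearest point $\hat U_j$ of $K_\mu$. It moves down by at most $\varepsilon\Lambda_I(t_j)$, or up by at most $\varepsilon\Lambda_I(1-t_j)$. Assumption 1 (ii) then gives

$$\varepsilon\kappa_I\le\Gamma_\nu(z,y^\varepsilon,U^\varepsilon)-\Gamma_\mu(z,y^\varepsilon,\hat U)\le o(\varepsilon)+\varepsilon\sum_j\psi_{j,I}(z,y^\varepsilon,U^\varepsilon).$$

Divide by $\varepsilon$ and pass to a convergent subsequence. By (E2), we obtain an equilibrium of $\mu$ at which $\sum_j\psi_{j,I}\ge\kappa_I$.

**Step 2:** *At a fixed law $\mu\in\mathcal P_k$, no hinge serves leaves inside the level intervals of two different atoms.*

Suppose that $\psi_{j,I}>0$ at an equilibrium $(z,y,U)$, with $I$ inside the level interval of $x$. Then $\lambda_j(y)>0$ and $\alpha_j(z)\ne0$. If $\alpha_j(z)>0$, (E1) places $U_j$ on the upper boundary of $K_\mu$, and $t_j\in I$. If $\alpha_j(z)<0$, it places $U_j$ on the lower boundary, and $1-t_j\in I$. In both cases $U_j\pm\delta(1,x)\in K_\mu$ for small $\delta$. Since $U_j$ is a maximizer, $w_j(z)\wedge(1,x)=0$.

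Suppose that a second equilibrium $(\tilde z,\tilde y,\tilde U)$ does the same for an atom $\tilde x\ne x$. Then $\lambda_j(\tilde y)>0$ and $\tilde U_j\pm\delta(1,\tilde x)\in K_\mu$. The triple $(z,\tilde y,\tilde U)$ is also an equilibrium, so (E1) gives $w_j(z)\wedge(1,\tilde x)=0$. Hence $w_j(z)=0$, which contradicts $\alpha_j(z)\neq0$.

**Step 3:** Merge adjacent intervals to form a binary tree of depth at most $k-2$, with root $(0,1)$ and the given leaves. We prove the following claim from the leaves upward.

*Let $J$ be a node at depth $i$. Let $\mu$ have at most $i+1$ atoms, one of which has level interval $J$. Then the leaves inside $J$ can be assigned distinct hinges that serve them at $\mu$.*

For a leaf, this is Step 1. Otherwise, split the atom $x$ belonging to $J$ into atoms $x\pm\varepsilon$ whose level intervals are the two children of $J$. The new law has at most $i+2$ atoms, so the claim applies to both children at this same law. By Step 2, the two assignments use disjoint sets of hinges.

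There are finitely many assignments, so one combined assignment recurs along a sequence $\varepsilon\to0$. Since serving passes to limits, this assignment is valid at $\mu$. This proves the claim.

Applying the claim to the root and a point mass gives $N\ge M$. ∎

By (1), a mixture of the mean and $n$ CVaRs at distinct levels has a formula with $n$ hinges. Theorem 1 shows that this number is exactly optimal under Assumption 1 whenever $k\ge2+\log_2n$.

## IV. The Subdivision Algorithm

We now build an exact loss. Algorithm 1 decomposes the region between the graph of $L_\mu$ and its chord into triangles. It is used only to define the loss, which will be the same for all $\mu\in\mathcal P_k$.

**Algorithm 1** Subdivision of the graph of $L_\mu$

```
Start with the arc from (0,0) to (1,m(μ))
for rounds 1, ..., k-1 do
    for each current arc do
        Step 1. Normalize the arc and find its highest point;
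        Step 2. Find its two points at half height;
        Step 3. Split the arc in two and record a triangle;
    end for
end for
return the 2^(k-1) - 1 recorded triangles
```

The processed arcs are the nodes of a binary tree whose shape does not depend on $\mu$. For an arc with left and right endpoints $V_-$ and $V_+$, the steps are as follows.

**Step 1:** Let $e=V_+-V_-$, and let $\ell$ be its first coordinate. Let $H$ be the greatest vertical distance between the arc and its chord. Put

$$f=(0,H),\qquad A=e\wedge f=\ell H .$$

Write the arc as $\{V_-+\theta e+D(\theta)f:\ 0\le\theta\le1\}$, where $D$ is concave, $D(0)=D(1)=0$ and $\max D=1$. If $H=0$, take $D(\theta)=2\min\{\theta,1-\theta\}$. Choose $\theta_1$ with $D(\theta_1)=1$, and set $d_1=0$ and $\xi_1=1$.

**Step 2:** Let $\theta_2<\theta_3$ solve $D(\theta)=1/2$. For $i=2,3$, choose a supergradient $d_i$ of $D$ at $\theta_i$, and set $\xi_i=1/|d_i|$.

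**Step 3:** Put $\chi=\theta_2+\theta_3-1$. Choose $\theta_4$ satisfying

$$\theta_4=\tfrac12+\chi D(\theta_4),\qquad D(\theta_4)>\tfrac12.\tag{5}$$

This selects a point on the line through the midpoint of the chord and the midpoint of the half-height chord. Choose a supergradient $d_4$ at $\theta_4$, and set $\xi_4=1/(1-\chi d_4)$. For $i=1,\dots,4$, define

$$h_i=D(\theta_i),\quad \zeta_i=\xi_id_i,\quad W_i=V_-+\theta_ie+h_if,\quad w_i=\xi_ie+\zeta_if .$$

Split the arc at $W_4$ and record the triangle $V_-W_4V_+$. Its area is $\tau=Ah_4/2$. Let $\mathbf t\in[0,1]^3$ list the first coordinates of its vertices.

Call $(w,W)$ a *probe* if $W$ maximizes $w\wedge\cdot$ over $K_\mu$. Multiplying $w$ by a nonnegative number preserves this property.

**Lemma 1:** The steps are well defined, with $0<\xi_i\le2$ and $|\zeta_i|\le2$. Each $(w_i,W_i)$ is a probe. If $\mu\in\mathcal P_k$, all arcs are straight after $k-1$ rounds.

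*Proof:* The supergradient inequality gives $d_2\ge1/2$ and $d_3\le-1/2$. Since $D(1/2)\ge1/2$, we have $\theta_2\le1/2\le\theta_3$, and hence $|\chi|\le1/2$. The function $h\mapsto D(1/2+\chi h)-h$ is positive at $h=1/2$ and nonpositive at $h=1$. Therefore (5) has a solution, and $\theta_2<\theta_4<\theta_3$.

The supporting line at $\theta_4$ is nonnegative on $[0,1]$, and its maximum there is at least one. Its value at $1/2$, which is $h_4(1-\chi d_4)$, is therefore at least $\max\{1,|d_4|\}/2$. This gives the bounds on $\xi_4$ and $\zeta_4$.

If $H>0$, the line through $W_i$ with direction $w_i$ supports the arc at an interior point. By concavity it supports the whole graph of $L_\mu$, so $(w_i,W_i)$ is a probe. If $H=0$, then $w_i$ is zero or points along a straight part of the graph containing $W_i$, with the same conclusion.

Finally, let $H>0$, and suppose that $\theta_4$ lies strictly before the first kink of $D$. Then $\theta_4=2\theta_2h_4$, and (5) gives $1-\theta_4=2(1-\theta_3)h_4$. The three distinct points $(\theta_4,h_4)$, $(\theta_3,1/2)$ and $(1,0)$ are thus collinear. So $D$ is affine on $[\theta_4,1]$, a contradiction. By symmetry, $\theta_4$ does not lie strictly after the last kink. Each child therefore has fewer interior kinks than its parent. ∎

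We next compare the output of the algorithm at two laws. A *statistic* is a bounded function on $\mathcal P_k$, with no continuity required. Once the choices in Algorithm 1 are fixed for each law, all its quantities other than the slopes $d_i$ are statistics. For a pair of laws $(\mu,\nu)$, write

$$u=u(\mu),\qquad u'=u(\nu),\qquad \Delta u=u'-u .$$

For a set $\mathcal B$ of functions of $(\mu,\nu)$, let $\langle\mathcal B\rangle$ consist of the finite sums of *terms* $uv'B$, where $u,v$ are scalar statistics and $B\in\mathcal B$. This set is closed under multiplication by $u$, $u'$ and $\Delta u$.

At each node, let $\mathcal B$ consist of the eight functions $w\wedge\Delta V$ and $w'\wedge\Delta V$ with $w\in\{e,f\}$ and $V\in\{V_-,V_+\}$. Define

$$T_i=w_i\wedge\Delta W_i,\qquad T_i^*=w_i'\wedge\Delta W_i,\qquad \mathcal I_i=\langle\mathcal B\cup\{T_1,\dots,T_i\}\rangle,$$

with $\mathcal I_0=\langle\mathcal B\rangle$.

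**Lemma 2:** At every node the following hold.

(i) $T_i^*-T_i\in\mathcal I_{i-1}$ for $i=1,\dots,4$.

(ii) $\mathcal I_4$ contains $\Delta\tau$, the coordinates of $\tau\Delta\mathbf t$, and the sets $\mathcal B$ of both children.

The number of terms in each of these expansions is bounded by an absolute constant.

*Proof:* Put $R=W_1-V_-=\theta_1e+f$, so that $A=e\wedge R$. Then

$$\Delta A=e\wedge\Delta R+\Delta e\wedge R'=e'\wedge\Delta R+\Delta e\wedge R .$$

Since $\Delta e=\Delta V_+-\Delta V_-$, both $\Delta e\wedge R'$ and $\Delta e\wedge R$ lie in $\mathcal I_0$. Thus $T_1\equiv\Delta A\equiv T_1^*$ modulo $\mathcal I_0$. This proves (i) for $i=1$, and shows that $\Delta A\in\mathcal I_1$.

We also have

$$\Delta A=e\wedge\Delta f+\Delta e\wedge f'=e'\wedge\Delta f+\Delta e\wedge f,$$

while $f\wedge\Delta f=f'\wedge\Delta f=0$. Hence $\mathcal I_1$ contains $w\wedge\Delta V$ and $w'\wedge\Delta V$ for all $w\in\{e,f\}$ and $V\in\{V_-,e,f\}$.

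Now let $W=V_-+\theta e+hf$ and $w=\xi e+\zeta f$, for any statistics $\theta,h,\xi,\zeta$. Expand

$$\begin{aligned}\Delta W&=\Delta V_-+\theta'\Delta e+h'\Delta f+e\,\Delta\theta+f\,\Delta h\\&=\Delta V_-+\theta\,\Delta e+h\,\Delta f+e'\Delta\theta+f'\Delta h .\end{aligned}$$

Use the first line with $w$ and the second with $w'$, and recall that $\Delta A\in\mathcal I_1$. Modulo $\mathcal I_1$, we obtain

$$w\wedge\Delta W\equiv A(\xi\,\Delta h-\zeta\,\Delta\theta),\qquad w'\wedge\Delta W\equiv A(\xi'\Delta h-\zeta'\Delta\theta).\tag{6}$$

The statistics $h_2=h_3=1/2$, $\zeta_2=1$ and $\zeta_3=-1$ are constant. So, modulo $\mathcal I_1$,

$$T_2\equiv-A\Delta\theta_2\equiv T_2^*,\qquad T_3\equiv A\Delta\theta_3\equiv T_3^* .$$

This proves (i) for $i=2,3$, and shows that $A\Delta\chi\in\mathcal I_3$.

By (5), $\Delta\theta_4=\chi\Delta h_4+h_4'\Delta\chi=\chi'\Delta h_4+h_4\Delta\chi$. Moreover $\xi_4-\chi\zeta_4=1$ at every law. Therefore (6) gives

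$$T_4\equiv A\Delta h_4\equiv T_4^*\pmod{\mathcal I_3}.$$

This completes (i), and shows that $A\Delta h_4$ and $A\Delta\theta_4$ lie in $\mathcal I_4$.

By (6) and the definition of $\mathcal B$, the set $\mathcal I_4$ now contains $w\wedge\Delta V$ and $w'\wedge\Delta V$ for all $V\in\{V_-,W_4,V_+\}$ and all $w=\xi e+\zeta f$ as above. The chord vectors of the children are $\theta_4e+h_4f$ and $(1-\theta_4)e-h_4f$. Their height vectors are multiples of $f$ with factors in $[0,1]$. Hence their sets $\mathcal B$ lie in $\mathcal I_4$.

Finally, $2\Delta\tau=A\Delta h_4+h_4'\Delta A$, and the coordinate of $\tau\Delta\mathbf t$ belonging to a vertex $V$ equals $-\tfrac12h_4\ell\,(f\wedge\Delta V)$. This proves (ii). The same finite computation applies at every node, which bounds the number of terms. ∎

**Theorem 2:** (Exact formula) Let $\rho$ have the form (3), where $\Sigma$ is bounded in $C^3[0,1]$. For every $k\ge2$, there is a Lipschitz loss that is $k$-exact for $\rho$ and satisfies Assumption 1 with

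$$N\le2^{k+1}-4 .$$

Its part $G_0$ consists of terms affine in $x$ and $2^{O(k)}$ subtracted hinges, and $p+q\le2^{O(k)}$. The constants in these exponents are absolute.

*Proof:* **Step 1:** *An inequality for $\Delta\rho$.* Write $\dot\sigma$ for the derivative of $\sigma$. Integration by parts and Lemma 1 give

$$\rho_\sigma=m-\int_0^1\dot\sigma(t)\,\big(L(t)-tm\big)\,dt=m+\sum_{\text{nodes}}\tau\,\Omega_\sigma(\mathbf t).$$

Here $\Omega_\sigma(\mathbf t)$ is the average of $-\dot\sigma(\mathbf b\cdot\mathbf t)$ over uniform barycentric coordinates $\mathbf b$. The functions $\Omega_\sigma$ are bounded in $C^2$, uniformly over $\Sigma$. By Taylor's theorem, for a constant $C$ independent of $\sigma$,

$$\tau'\Omega_\sigma(\mathbf t')-\tau\Omega_\sigma(\mathbf t)\le\Omega_\sigma(\mathbf t')\Delta\tau+\nabla\Omega_\sigma(\mathbf t')\cdot\tau\Delta\mathbf t+C\,\Delta\mathbf t\cdot\tau\Delta\mathbf t .$$

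For each $\nu$, choose a maximizing sequence in (3) along which $\Omega_\sigma(\mathbf t')$ and $\nabla\Omega_\sigma(\mathbf t')$ converge at all nodes. The limits define statistics $\omega$ and $\mathbf g$ at each node. For all $\mu,\nu\in\mathcal P_k$, we obtain

$$\Delta\rho\le\Delta m+\sum_{\text{nodes}}\big\{\omega'\Delta\tau+(\mathbf g'+C\Delta\mathbf t)\cdot\tau\Delta\mathbf t\big\}.\tag{7}$$

By Lemma 2 (ii), each summand lies in the set $\mathcal I_4$ of its node.

**Step 2:** *Rewriting the right side.* Consider a term $uv'T_i$, and let the constant $M$ bound $|u|$ and $|v|$. Then

$$uv'T_i=M^2T_i-(M^2-uv')T_i^*+(M^2-uv')(T_i^*-T_i),\tag{8}$$

$$M^2-uv'=\tfrac12(M+u)(M-v')+\tfrac12(M-u)(M+v').$$

The first part of (8) is a nonnegative constant multiple of $T_i$. The second part is a sum of two expressions $-c\,(w'\wedge\Delta W)$, where $c\ge0$ is a statistic and $(w,W)$ is a probe at every law. Here the factors $M\pm v$ are absorbed into $w$. Set these two parts aside. The third part lies in $\mathcal I_{i-1}$ by Lemma 2 (i).

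Process the nodes from the leaves to the root. At each node, apply (8) to all remaining terms in $T_4$, and then to those in $T_3$, $T_2$ and $T_1$. What is left lies in $\langle\mathcal B\rangle$, and Lemma 2 (ii) passes it to the parent. At the root, every member of $\mathcal B$ equals $0$ or $\Delta m$.

Each round of the tree increases the number of terms by at most a constant factor, so $2^{O(k)}$ terms are produced in total. Merge the constant multiples of each $T_i$, and absorb the constant into $w_i$. After relabeling, (7) becomes

$$\Delta\rho\le\sum_iu_iv_i'\,\Delta m+\sum_{j=1}^Nw_j\wedge\Delta W_j-\sum_lc_l\,(\tilde w_l'\wedge\Delta\tilde W_l).\tag{9}$$

Here $N=4(2^{k-1}-1)$, all $c_l$ are nonnegative, and all pairs $(w_j,W_j)$ and $(\tilde w_l,\tilde W_l)$ are probes.

**Step 3:** *The loss.* Let $z(\mu)$ list the values at $\mu$ of

$$\rho,\quad u_i,\quad u_im,\quad w_j,\quad w_j\wedge W_j,\quad c_l,\quad c_l\tilde W_l .$$

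Let $y(\nu)$ list $v_i'$ and $\tilde w_l'$. Let $\mathcal Z$ and $\mathcal Y$ be the closed convex hulls of these two bounded families of vectors. With $\bar x=(1,x)$, define

$$\begin{aligned}G={}&\rho+\sum_iv_i'(u_ix-u_im)+\sum_j\big\{(w_j\wedge\bar x)_+-w_j\wedge W_j\big\}\\&-\sum_l\big\{c_l(\tilde w_l'\wedge\bar x)_+-\tilde w_l'\wedge(c_l\tilde W_l)\big\},\end{aligned}\tag{10}$$

where each listed entry is now read as a separate coordinate of $z$ or $y$. Since $c_l\ge0$ on $\mathcal Z$, this function is convex in $z$ and concave in $y$. It is Lipschitz. Apart from the $N$ hinges $(w_j\wedge\bar x)_+$, it is concave in $x$, so Assumption 1 holds.

Let $X\sim\mu$ and $z=z(\mu)$. The sum over $i$ in (10) has expectation zero, and by (2) so does the sum over $j$. Each brace in the last sum has nonnegative expectation, because $\tilde W_l\in K_\mu$. This holds for every $y$, so $\rho_G(\mu)\le\rho(\mu)$.

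Now let $X\sim\nu$ and $y=y(\nu)$. By (2),

$$\mathbb E(w_j\wedge\bar X)_+\ge w_j\wedge W_j',\qquad \mathbb E(\tilde w_l'\wedge\bar X)_+=\tilde w_l'\wedge\tilde W_l' .$$

Substitution bounds $\mathbb EG$ below by an affine function of $z$. At $z=z(\mu)$, this function equals $\rho(\mu)$ plus the right side of (9), so it is at least $\rho(\nu)$. Being affine, it is at least $\rho(\nu)$ on all of $\mathcal Z$. Hence $\rho_G(\nu)\ge\rho(\nu)$. ∎

The loss (10) reproduces (4) for every transition law with at most $k$ successors per state-action pair. Theorem 2 concerns representation only. It does not make the Lipschitz constant small, as the finite-time bound in [1] requires, and it says nothing about $\rho_G$ outside $\mathcal P_k$.

## V. Examples

We start with the mean-Gini risk measure

$$\rho(X)=\mathbb EX+\tfrac r2\,\mathbb E|X-\tilde X|,\qquad 0<r\le1,$$

where $\tilde X$ is an independent copy of $X$. Its spectrum is $1+r(1-2t)$. By Theorems 1 and 2, the least number $N_k$ of hinges in a $k$-exact loss under Assumption 1 satisfies

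$$2^{k-2}\le N_k\le2^{k+1}-4 .$$

The same bounds hold for every nonconstant spectrum in $C^3[0,1]$, including the exponential spectra. On two-point laws, mean-Gini equals the absolute semi-deviation risk measure, so the formula in [1] attains $N_2=1$. For five successors, the bounds are 8 and 60. For 22 successors, more than a million hinges are necessary.

Next, we show that Theorem 2 cannot be obtained by enlarging the coherent examples of [1]. CVaR, absolute semi-deviation and the functionally coherent risk measures all have losses of the form

$$G(z,y,x)=x+\sum_{j=1}^N\{a_j(x-z_j)_++b_j(z_j-x)_+\},\tag{11}$$

with $\mathcal Z=[0,1]^N$ and $y=(a,b)\in\mathcal Y\subset\mathbb R_+^{2N}$. Below, $B_t=1_{\{V<t\}}$ for a single uniform random variable $V$.

**Proposition 1:** If $n(\sigma)=\infty$, then no loss of the form (11), of any size, is $3$-exact for $\rho_\sigma$.

*Proof:* Suppose that such a loss exists. Let $g(u)=\rho_\sigma(B_u)=\int_0^u\sigma$, and let $z(u)$ be primal optimal for $B_u$. Choose $2\cdot3^N+1$ levels in $(0,1)$ with a support point of $-d\sigma$ strictly between any two. Three of them, $r<s<t$, have the same set $\{j:z_j=0\}$ and the same set $\{j:z_j=1\}$.

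Let $y$ be dual optimal for $(B_s+B_t)/2$, which has three atoms and risk $(g(s)+g(t))/2$. The functional $X\mapsto\min_z\mathbb EG(z,y,X)$ is convex, and it is at most $g(u)$ at $B_u$. Hence $y$ is dual optimal for both $B_s$ and $B_t$. Now

$$\mathbb EG(z,y,B_u)=u+\sum_j\{a_ju(1-z_j)+b_j(1-u)z_j\}.$$

If $(a_j,b_j)\ne0$, the coefficient of $z_j$ is nonzero at $u=s$ or at $u=t$. There $z_j(u)\in\{0,1\}$, and so $z_j(r)=z_j(s)=z_j(t)$.

Thus $\mathbb EG(z(u),y,B_u)$ agrees with one affine function of $u$ at $r$, $s$ and $t$. This function equals $g$ at $s$ and $t$, and it is at most $g$ at $r$. By concavity, $g$ is affine on $[r,t]$, contrary to the choice of levels. ∎

Finally, the smoothness assumption in Theorem 2 cannot be replaced by boundedness.

**Proposition 2:** There is a coherent risk measure of the form (3), with all spectra bounded by 2, that has no $2$-exact loss, whether or not Assumption 1 is imposed.

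*Proof:* We use the classical marginal value theorem [20]. It states that, for continuous convex-concave functions $H_0,H_1$ on a product of compact convex sets, the saddle value of $(1-t)H_0+tH_1$ has a right derivative at every $t\in[0,1)$. In particular, this holds for $t\mapsto\rho_G(B_t)$.

Let $R(s)=\frac12+\frac1{10}(s-\frac12)\sin\log|s-\frac12|$, with $R(\frac12)=\frac12$. Take $\pi=0$ and the spectra $1-sR(s)+R(s)1_{(0,s)}$ for $0<s<1$. Then

$$\rho(B_t)=t+\sup_sR(s)\big(\min\{s,t\}-st\big).$$

The function $R$ takes values in $[0.45,0.55]$ and is $0.15$-Lipschitz. So $sR(s)$ increases and $(1-s)R(s)$ decreases, and the supremum is attained at $s=t$. Hence $\rho(B_t)=t+R(t)t(1-t)$, which has no right derivative at $1/2$. ∎

## VI. Conclusion

On MDPs with at most $k$ successors per state-action pair, every convex risk measure generated by uniformly $C^3$ spectra has an exact minimax formula that does not depend on the transition law. For a nonconstant $C^3$ spectrum, the least number of hinges under Assumption 1 is $\Theta(2^k)$. If each hinge has its own threshold variable, as in the examples of [1], an exact formula therefore requires exponentially many stored variables per state-action pair.

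Two questions remain open. Theorem 1 counts hinges, so it does not exclude a loss with polynomially many variables and a more complicated dependence on them. We also do not know whether every bounded spectrum admits a $k$-exact Lipschitz loss.
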